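# Correlation Clustering Within a Factor of $4/3-10^{-6}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study correlation clustering on complete graphs. Every pair of vertices is labeled $+$ or $-$, and we seek a partition that cuts few $+$ edges and encloses few $-$ edges. Bansal, Blum and Chawla gave the first constant factor approximation for minimizing these disagreements. The best factor so far is $4/3-10^{-63}$, due to Azizeddin and Kipouridis, where $4/3$ is the integrality gap of the cluster LP. We give a randomized polynomial-time algorithm with factor $4/3-10^{-6}$.

The main step is structural. Unless the known $4/3$ rounding has slack, or can be improved by merging pairs of its clusters, a typical vertex sees the fractional solution as a choice between just two alternatives. One random hyperplane can then make these choices for all vertices at once.

**Keywords:** correlation clustering, approximation algorithm, semidefinite programming

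## 1. Introduction

Imagine that a collection of records must be sorted into groups, and that the only guide is a fallible test that looks at two records and reports "same" ($+$) or "different" ($-$). The reports need not be consistent, so we look for a grouping that contradicts few of them. Formally, we are given a complete graph with labeled edges. We want a partition of its vertices that minimizes the number of *mistakes*: $+$ edges joining different clusters, and $-$ edges lying within a cluster.

Bansal, Blum and Chawla (2004) introduced this problem and approximated it within a large constant. Linear programming brought the factor down to $4$ (Charikar et al., 2005), $2.5$ (Ailon et al., 2008) and $2.06$ (Chawla et al., 2015). Stronger relaxations gave $1.994+\varepsilon$ and $1.73+\varepsilon$ (Cohen-Addad et al., 2022, 2023). Cao et al. (2024) introduced the *cluster LP*, which has a variable for every possible cluster. They obtained $1.485+\varepsilon$ (in the corrected version of their paper) and showed that the integrality gap is at least $4/3$. García-Soriano and Schohn (2026) reached $1.3865+\varepsilon$. Finally, Azizeddin and Kipouridis (2027) proved that the gap is exactly $4/3$, and used a semidefinite program, the *sign SDP*, to obtain $4/3-10^{-63}$.

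In this paper we obtain the factor $4/3-10^{-6}$ (Theorem 9). The margin below the integrality gap grows by 57 orders of magnitude, although it remains small in absolute terms.

To see what is involved, consider the fractional solutions on which the $4/3$ analysis is tight. In these, the ends of each costly $+$ edge share a cluster with probability $1/2$. Around a vertex $v$ this can happen in two quite different ways. The cluster of $v$ may be one of two fixed sets, each used half of the time. Or it may be blurred, like a random half of a large clique. A hyperplane handles the first case well. We show that the second case is easy for another reason: the $4/3$ rounding breaks a blurred neighborhood into pieces that it pays to reunite.

**Relation to earlier work:** The closest work is that of Azizeddin and Kipouridis (2027). We use their $4/3$ rounding as a cited result (Fact 3). Its proof is computer-assisted, while the proofs given here are not. The sign SDP is also theirs, as are the plan of applying it where the $4/3$ rounding has no slack and the idea of giving vertices references. They round the sign of every edge and then repair inconsistent triangles. We replace that part of their argument by a merging step, which pays for the blur, and a rounding in which each vertex chooses a side. We solve the relaxation by the method of Cao et al. (2024), keeping track of triples as well as pairs.

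**Organization of this paper:** Section 2 fixes notation, and Section 3 computes the fractional solution. Section 4 gives the algorithm and its analysis. Section 5 concludes.

## 2. Notation and Definitions

Let $V$ be the set of $n$ vertices and $w_{uv}\in\{+1,-1\}$ the label of the edge $uv$. We write $m_{\rm OPT}$ for the least number of mistakes, and $m_A$ for the number made by an algorithm $A$. We assume $m_{\rm OPT}\ge1$, since the other case is trivial. Let $m^-(S)$ be the number of $-$ edges inside $S$. For disjoint clusters $C,C'$, let $w(C,C')=\sum_{u\in C,r\in C'}w_{ur}$. This is the number of mistakes saved by merging them. For real $a$, put $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

A *cover*, that is, a solution of the cluster LP, gives weights $z_S\ge0$ to the nonempty sets $S\subseteq V$ so that $\sum_{S\ni v}z_S=1$ for every $v$. Define
$$y_R=\sum_{S\supseteq R}z_S,\qquad x_{uv}=1-y_{uv},\qquad \theta_{uv}=y_{uv}-\tfrac12,\qquad {\rm cost}(z)=\sum_{+\text{ edges}}x_{uv}+\sum_{-\text{ edges}}y_{uv}.$$
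The sets containing exactly one of $u,v$ have total weight $2x_{uv}$, so $x$ satisfies the triangle inequality. A *random set at $v$* is a set $S\ni v$ drawn with probability $z_S$.

**DEFINITION 1.** A pair $uv$ is *close* if $x_{uv}<1/4$, *far* if $x_{uv}>3/4$, and *middle* otherwise. Let $K_v$ be the set of vertices close to $v$, including $v$, and let $M_v$ be the set of its middle neighbors.

**DEFINITION 2.** Let $d_v(u,r)=y_{vu}+y_{vr}-2y_{vur}$, the probability that a random set at $v$ contains exactly one of $u,r$. The *blur* of $v$ is
$$B_v=\frac1{|M_v|}\sum_{u,r\in M_v}d_v(u,r)\bigl(1-d_v(u,r)\bigr).$$

Sums over $u,r$ range over ordered pairs. Expressions of this form are $0$ if $M_v$ is empty.

For unit vectors $\mathbf a,\mathbf b$, let $\rho(\mathbf a,\mathbf b)=\|\mathbf a-\mathbf b\|^2/4$. Note that $\rho(-\mathbf a,\mathbf b)=1-\rho(\mathbf a,\mathbf b)$.

**FACT 1** (Goemans and Williamson, 1995): Let $\mathbf a,\mathbf b$ make an angle $\pi\psi$. Their inner products with a standard Gaussian vector differ in sign with probability $\psi$, and are both positive with probability $(1-\psi)/2$.

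Here $\rho=\sin^2(\pi\psi/2)\ge\psi^2$. Also, $\psi-2\rho=\psi-1+\cos\pi\psi$ is largest at $\pi\psi=\arcsin(1/\pi)$, where it equals $0.0511\ldots$. Hence
$$\psi\le 0.052+2\rho\qquad\text{and}\qquad \psi\le\sqrt\rho\le 0.01+25\rho. \tag{1}$$

## 3. Computing a Cover with Sign Vectors

We need a cheap cover together with a vector for each edge, representing the answer to the question "are its ends in the same cluster?" The rest of the paper uses only the statement below.

**THEOREM 1.** *For every fixed $\eta>0$, we can compute in polynomial time a cover $z$ of polynomial support, unit vectors $\mathbf s_{uv}=\mathbf s_{vu}$, and numbers $\eta_{uv}\ge0$ with $\sum_{uv}\eta_{uv}\le\eta\, m_{\rm OPT}$, such that:*

1. *${\rm cost}(z)\le(1+\eta)m_{\rm OPT}$.*
2. *$\rho$ satisfies the triangle inequality on the vectors $\pm\mathbf s_{uv}$.*
3. *$\rho(\mathbf s_{ur},\mathbf s_{vr})\le x_{uv}+\eta_{uv}$ for distinct $u,v,r$.*
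4. *The errors ${\rm err}_v(u,r)=|\rho(\mathbf s_{vu},\mathbf s_{vr})-d_v(u,r)|$ satisfy $\sum_v\frac1{|M_v|}\sum_{u,r\in M_v}{\rm err}_v(u,r)\le\eta\, m_{\rm OPT}$.*

We use the following preclustering theorem.

**FACT 2** (Cao et al., 2024, Theorem 14 in the April 2024 arXiv version): For every small $\varepsilon>0$, one can find in polynomial time a partition of $V$ into *atoms*, and a set of $O(m_{\rm OPT}/\varepsilon^2)$ *admissible* pairs between different atoms, with the following property. Some clustering with at most $(1+\varepsilon)m_{\rm OPT}$ mistakes splits no atom, and joins vertices of different atoms only when they form an admissible pair.

**Proof of Theorem 1:** The constants $\varepsilon,\beta\in(0,1)$ and the integer $k$ are chosen at the end. Apply Fact 2. We may discard the admissible pairs between two atoms unless all pairs between them are admissible. Let $D(v)$ be the atom of $v$, let $A(v)$ be the set of its admissible partners, and put $a_v=|A(v)|$ and $a=\sum_va_v$.

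Take the clustering of Fact 2. As long as some $v$ lies in a cluster $C\ne D(v)$ with $|C|<\beta a_v$, make $D(v)$ a separate cluster. This adds at most $\beta\sum_{u\in D(v)}a_u$ mistakes, and happens at most once per atom. The result $\mathcal C^*$ has at most $(1+\varepsilon)m_{\rm OPT}+\beta a$ mistakes.

*The relaxation.* For $1\le\ell\le n$ and $1\le|R|\le k+3$, the variable $q^\ell_R$ says that $R$ lies inside a cluster of size $\ell$. Put $q_R=\sum_\ell q_R^\ell$. We minimize $\sum_+(1-q_{uv})+\sum_-q_{uv}$ subject to the following constraints.

- $q_v=1$, and $\sum_{p\in V}q^\ell_{R\cup\{p\}}=\ell q^\ell_R$ for $|R|\le3$.
- For all $\ell,p$ and $|R|\le k+2$, some nonnegative measure on sets $X\subseteq R$ gives mass $q^\ell_{R'\cup\{p\}}$ to the event $R'\subseteq X$, for every $R'\subseteq R$.
- $q^\ell_{pv}=q^\ell_p$ if $v\in D(p)$. Otherwise $q^\ell_{pv}=0$, unless $v\in A(p)$ and $\ell\ge\beta a_p$.
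- The unit vectors $\mathbf s_{uv}$ satisfy property 2, and $\rho(\mathbf s_{vu},\mathbf s_{vr})=q_{vu}+q_{vr}-2q_{vur}\le1-q_{ur}$.

This is a semidefinite program of polynomial size. The clustering $\mathcal C^*$ is feasible, with $\mathbf s_{uv}=\pm1$ according to whether $u$ and $v$ are together. As usual, we ignore the exponentially small numerical error in solving it.

*The cover.* Fix $\ell,p$ with $q_p^\ell>0$. Dividing by $q^\ell_p$ gives consistent local distributions of a set $X$, with $\Pr[R\subseteq X]=q^\ell_{R\cup\{p\}}/q^\ell_p$. We draw a set $Y$ by correlation rounding (Barak et al., 2011; Raghavendra and Tan, 2012). Choose $j$ uniformly from $\{0,\dots,k-1\}$, choose $j$ independent uniform vertices of $A(p)$, and sample their memberships in $X$ jointly. Then put every vertex in $Y$ independently, with its conditional probability. (If $A(p)$ is empty, $Y=D(p)$.) Define
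$$z_S=\sum_{\ell,p}\frac{q^\ell_p}{\ell}\Pr[Y=S],\qquad \delta_{\ell,p}(R)=\bigl|\Pr[R\subseteq Y]-\Pr[R\subseteq X]\bigr|.$$
By the first constraint, for $|R|\le3$,
$$|y_R-q_R|\le\sum_{\ell,p}\frac{q^\ell_p}{\ell}\,\delta_{\ell,p}(R). \tag{2}$$
Since $\delta_{\ell,p}$ vanishes on single vertices, $z$ is a cover. Moreover, $\delta_{\ell,p}(R)=0$ unless $\ell\ge\beta a_p$ and $R\subseteq D(p)\cup A(p)$, and in that case it equals $\delta_{\ell,p}(R\cap A(p))$.

Let $h_j\in[0,\ln2]$ be the average entropy of the membership of a uniform vertex of $A(p)$, given those of $j$ independent uniform vertices. Under the same conditioning, the average divergence between the joint law of three uniform vertices and the product of their marginals is $2h_j-h_{j+1}-h_{j+2}$. Averaging over $j$, this telescopes to at most $3\ln2/k$. By Pinsker's inequality, the average of $\delta_{\ell,p}$ over $A(p)^3$, and likewise over $A(p)^2$, is at most $\kappa=\sqrt{2/k}$.

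Put $\eta_{uv}=|y_{uv}-q_{uv}|$, so that property 3 holds. By (2),
$$\sum\eta_{uv}\le\kappa a/\beta,\qquad{\rm cost}(z)\le(1+\varepsilon)m_{\rm OPT}+\beta a+\kappa a/\beta .$$

For property 4, note that ${\rm err}_v(u,r)\le\eta_{vu}+\eta_{vr}+2|y_{vur}-q_{vur}|$. Fix $p$ and $\ell\ge\beta a_p$ with $q_p^\ell>0$, and let $\Delta_v=\sum_{u,r\in V}\delta_{\ell,p}(\{v,u,r\})$. Then
$$\frac1{|M_v|}\sum_{u,r\in M_v}\delta_{\ell,p}(\{v,u,r\})\le\min\Bigl(|M_v|,\frac{\Delta_v}{|M_v|}\Bigr)\le\sqrt{\Delta_v}.$$
The constraints force $|D(p)|\le\ell$. We have $\Delta_v\le\kappa a_p^2$ for $v\in D(p)$, and $\sum_{v\in A(p)}\Delta_v\le\kappa a_p^2(a_p+2\ell)$. By Cauchy–Schwarz,
$$\sum_v\sqrt{\Delta_v}\le\sqrt\kappa\,a_p(a_p+2\ell)\le3\sqrt\kappa\,a_p\ell/\beta.$$
So by (2), the sum in property 4 is at most $(4\kappa+6\sqrt\kappa)a/\beta$. Since $a=O(m_{\rm OPT}/\varepsilon^2)$, all the claimed bounds follow by choosing first $\varepsilon$, then $\beta$, then $k$.

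Finally, $z$ is a combination of polynomially many product distributions, and the theorem concerns only their moments of order at most three. We replace each by a distribution on $O(n^3)$ sets with the same such moments. To build it, add the vertices one at a time, and after each addition reduce the support by Carathéodory's theorem, as in (Koller and Megiddo, 1994). □

## 4. An Improved Approximation for Minimizing Disagreements

From now on, fix the output of Theorem 1 with $\eta=10^{-8}$.

As a warm-up, suppose that $x=1/2$ on all $+$ edges, that $x=1$ on all $-$ edges, and that there is no blur and no error. Then the sets containing a non-isolated vertex $v$ fall into two *sides* of weight $1/2$. Each $+$ neighbor lies in exactly the sets of one side, and the two sides have opposite vectors. Let every vertex take the side whose vector lies above a random hyperplane. Each $+$ edge is then kept with probability $1/2$, so the expected number of mistakes is ${\rm cost}(z)$.

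The general argument has three steps. First, we show that the $4/3$ rounding has slack on the edges that depart from these values (Lemma 2). Second, we bound the total blur using the gain from merging clusters (Lemmas 3 and 4). Third, we make the warm-up robust, at a cost that the slack and the gain can pay (Lemmas 6 to 8).

### 4.1. The slack of the 4/3 rounding

Let $\lambda=\frac23\ln\frac{16}7=0.551119\ldots$, $Q=Q(x)=e^{-\lambda(1+x)}$ and $h=x-\frac12$. Define
$$F^+(x)=x\Bigl[\frac{2(1-Q)}{1+x}+Q\Bigl(\frac43+\frac{8h}7+\frac{8h^2}{25}\Bigr)\Bigr],\qquad F^-(x)=(1-x)\Bigl[\frac{1-Q}{1+x}+3Q\Bigl(\frac{3x+7}{10}\Bigr)^2\Bigr].$$

**FACT 3** (Azizeddin and Kipouridis, 2027): Any explicit cover can be rounded in expected polynomial time, with at most $\sum_+F^+(x_{uv})+\sum_-F^-(x_{uv})$ expected mistakes, by an algorithm of the following form. In a first phase, each set $S$ *arrives* at the times of an independent Poisson process of rate $z_S$ on $[0,\lambda]$. Each arrival turns the still unclustered vertices of $S$ into a cluster. A second phase clusters the remaining vertices among themselves.

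This is their inequality (4.3), combined with the computation in the proof of their Lemma 4.2. We have only increased their budgets (3.2): we dropped a subtracted square from $b^-$, and kept their convex cubic $b_0$ in place of its tangent for $x>5/6$.

The *slack* of an edge is $\sigma_{uv}=\frac43x_{uv}-F^+(x_{uv})$ if it is positive, and $\sigma_{uv}=\frac43y_{uv}-F^-(x_{uv})$ if it is negative. Let $\sigma$ be the total slack, and put $L=150000$.

**LEMMA 2.** *A $-$ edge has $L\sigma_{uv}\ge105\,y_{uv}$. A $+$ edge has*
$$L\sigma_{uv}\ge\begin{cases}96\,x_{uv}&\text{if }x_{uv}\le1/4,\\ 375\,\theta_{uv}^2&\text{if }1/4\le x_{uv}\le1/2,\\ 1200\,\theta_{uv}^2&\text{if }x_{uv}\ge1/2.\end{cases}$$

**Proof:** For a $+$ edge, substituting $1/Q=\frac{16}7e^{\lambda h}$ gives
$$\sigma_{uv}=xh^2\,\frac{Q\,G(h)}{1+x},\qquad G(h)=\frac{64}{21}\cdot\frac{e^{\lambda h}-1}h-\frac{284}{175}-\frac{8h}{25}.$$
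We use $(e^t-1)/t\ge1+t/2+t^2/6+t^3/24$, which holds for all real $t$.

For $x\ge1/2$ this gives $G\ge0.0567$. The function $xQ/(1+x)$ is log-concave, so its minimum on $[1/2,1]$ is at an endpoint, and equals $7/48$. Hence $\sigma_{uv}\ge0.008h^2$.

For $x\le1/2$ it gives
$$G\ge0.0567+0.1429h+0.079h^2\ge0.079(x+0.087)(x+0.72).$$
Let $P(x)=0.079(x+0.087)\frac{x+0.72}{1+x}Q(x)$, so that $\sigma_{uv}\ge xh^2P(x)$. Both $h^2P$ and $xP$ are log-concave. The first exceeds $0.00064$ at $x=0$ and $x=1/4$. The second exceeds $0.0025$ at $x=1/4$ and $x=1/2$. This proves the claims for $+$ edges.

For a $-$ edge, put $\zeta=1+x$. The bracket in $F^-$ is
$$R=0.03(3\zeta+4)^2e^{-\lambda\zeta}+\int_0^\lambda e^{-t\zeta}\,dt.$$
With $\mu=\lambda(3\zeta+4)\in[3.85,5.52]$, we get $R''\le0.03e^{-\lambda\zeta}(\mu^2-12\mu+18)+\lambda^3/3<-0.07$. At $x=5/6$ we have $R<1.33261$ and $|R'|<0.0005$. So throughout $[0,1]$,
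$$R\le1.33261+0.0005^2/0.14<4/3-0.0007.\qquad\square$$

### 4.2. Merging pays for blur

**Algorithm *Merge*:**

1. Run the rounding of Fact 3.
2. Find a maximum weight matching among its clusters, where the pair $C,C'$ has weight $w(C,C')$. Merge the matched pairs.

Let $\Gamma$ be the expected weight of this matching. Then
$$E[m_{Merge}]\le\tfrac43{\rm cost}(z)-\sigma-\Gamma. \tag{3}$$

To bound $\Gamma$ from below, we let each vertex $v$ with $M_v\neq\emptyset$ nominate a pair of clusters. Let $\mathcal E_v$ be the event that exactly three sets containing $v$ arrive during $[0,1/6]$. Its probability is $e^{-1/6}/1296>0.00065$. On this event, call the three sets $S_1,S_2,S_3$ in order of arrival, and let $C_1,C_2,C_3$ be the (possibly empty) clusters they create. Given $\mathcal E_v$, the $S_i$ are independent random sets at $v$, and their arrival times have means $i/24$. These sets, their times, and the arrivals of sets not containing $v$ are independent.

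The vertex $v$ *nominates* $(C_i,C_{i+1})$, where $i=2$ if $|K_v|\le|M_v|$, and $i=1$ otherwise. Put
$$c_v=\max(|K_v|,|M_v|),\qquad\chi=\frac{3c_v}{\max(3c_v,|S_i|,|S_{i+1}|)},\qquad \gamma_v=E\bigl[\chi\, w(C_i,C_{i+1})_+\mid\mathcal E_v\bigr].$$

**LEMMA 3.** $\sum_v\gamma_v/c_v\le7000\,\Gamma$.

**Proof:** Whenever $\mathcal E_v$ occurs, add $\chi/(3c_v)$ to the value of the pair nominated by $v$. The cluster created by an arrival of $S$ receives at most $1/|S|$ from each $v\in S$, and nothing from other vertices. So these values form a fractional matching. The extreme points of the fractional matching polytope consist of disjoint edges of value $1$ and odd cycles of value $1/2$ (Balinski, 1965). Hence some matching has at least $2/3$ of the fractional weight, and $\Gamma\ge\frac23\cdot0.00065\sum_v\gamma_v/(3c_v)$. □

We now come to the key lemma. Its error terms are
$$e_v=\sum_{u\notin M_v}\min(x_{uv},y_{uv}),\qquad \nu_v=\sum_{S\ni v}z_S\frac{m^-(S)}{|S|},\qquad \alpha(\theta)=4\theta_++13.6\,\theta_-.$$
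For $u\in M_v$, let $\bar d_v(u)$ be the average of $d_v(u,r)$ over $r\in M_v$.

**LEMMA 4.** *If $M_v\ne\emptyset$, then*
$$2B_v\le19.2\frac{\gamma_v}{c_v}+21e_v+35.2\,\nu_v+\sum_{u\in M_v}\Bigl(\alpha(\theta_{uv})\bar d_v(u)+12\,\theta_{uv}^2\Bigr).$$

**Proof:** We drop the subscript $v$, so that $x_u=x_{uv}$ and so on. Let $f=|M|$ and $k=|K|$. Since $2B\le f/2$, we may assume $e\le f/42$. Write $e=e'+e''$, where $e'$ comes from close vertices and $e''$ from far ones. All expectations are conditional on $\mathcal E_v$, and $S$ denotes a random set at $v$.

Let $j$ be the number of far vertices in $S$. Then $E[j]=e''$ and $|S|\le2c+j$, so
$$\Bigl(1-\frac{2c}{|S|}\Bigr)_+\le\frac j{2c},\qquad\Bigl(1-\frac{3c}{|S|}\Bigr)_+\le\frac{(j-c)_+}{2c+j}\le\frac j{7c}. \tag{4}$$
We will split $w(C_i,C_{i+1})$ as $w_0+w_1$, where $w_0$ never exceeds a fixed number $W\ge 0$. Then $\chi\cdot(w_0+w_1)_+\ge w_0-(1-\chi)W-|w_1|$, and (4) gives
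$$E[w_0]\le\gamma+\frac{2We''}{7c}+E|w_1|. \tag{5}$$

For two vertices $u,r$, abbreviate $t=y_{vur}$, $d=d_v(u,r)$ and $\tau=\theta_u+\theta_r$. Let $p_0=\Pr[u,r\notin S]$ and $p_{ur}=\Pr[u\in S,\ r\notin S]$. Inclusion–exclusion gives
$$1-d=2t-\tau,\qquad p_0=t-\tau,\qquad 2(p_{ur}y_r+p_{ru}y_u)=d(1+\tau)-(\theta_u-\theta_r)^2. \tag{6}$$

*Case 1: $k\le f$.* Here $c=f$, and $v$ nominates $(C_2,C_3)$. Let $w_0$ count the pairs with both ends in $M$, so that we may take $W=f^2/4$.

For $u\in C_2$ and $r\in C_3$, we need $u\in S_2\setminus S_1$ and $r\in S_3\setminus(S_1\cup S_2)$. This has probability $p_0p_{ur}y_r$. The only other requirement is that neither vertex is taken earlier by a set not containing $v$. Such sets reach $u$ at rate $x_u$. So for $u,r\in M$ this requirement holds, independently, with probability at least $1-\frac34\cdot\frac5{24}>\frac56$. Put $h_{ur}=4p_0(p_{ur}y_r+p_{ru}y_u)$. Summing over ordered pairs in $M$ of each sign,
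$$9.6\,E[w_0]\ge\sum_+h_{ur}-1.2\sum_-h_{ur}. \tag{7}$$

By (6), $h_{ur}=d(1-d)-\tau d^2-\tau^2d-2p_0(\theta_u-\theta_r)^2$. Since $p_0\le3/4$,
$$d(1-d)\le h_{ur}+\tau_+d+3(\theta_u^2+\theta_r^2).$$
We use this for the $+$ pairs. For the $-$ pairs, (6) gives $d(1-d)\le2t+\tau_-d$ and $h_{ur}\le2(t-\tau)(1+\tau)d\le2t+2\tau_-d$. Therefore
$$d(1-d)\le-1.2\,h_{ur}+4.4\,t+3.4\,\tau_-d.$$
Add these inequalities, apply (7) and $\tau_\pm\le(\theta_u)_\pm+(\theta_r)_\pm$, and multiply by $2/f$:
$$2B\le\frac{19.2}fE[w_0]+\frac{17.6}fE[m^-(S\cap M)]+\sum_{u\in M}\bigl(\alpha(\theta_u)\bar d(u)+12\theta_u^2\bigr).$$

Since $m^-(S\cap M)\le f^2/2$, (4) gives
$$m^-(S\cap M)\le\frac{2f}{|S|}m^-(S)+\frac{f^2}2\cdot\frac j{2f}.$$
So the second term is at most $35.2\nu+4.4e$.

For the first term we bound $w_1$. We have $p_0+p_{ur}=x_r$, $p_0\le x_u$ and $p_{ur}\le y_u$. As $ab/(a+b)$ increases in $a$ and $b$, it follows that $p_0p_{ur}y_r\le x_uy_u\,x_ry_r$. The sum of $x_uy_u$ is at most $f/4$ over $M$ and at most $e$ outside $M$. Hence $E|w_1|\le ef/2+e^2$. By (5), the first term is at most
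$$19.2\,\gamma/f+19.2\bigl(\tfrac1{14}+\tfrac12+\tfrac1{42}\bigr)e\le19.2\,\gamma/f+12e,$$
which completes this case.

*Case 2: $k>f$.* Here $c=k$, and $v$ nominates $(C_1,C_2)$. We show that the gain pays even for the trivial bound $2B\le f/2$. Let $w_0$ count the pairs $u\in C_1$, $r\in C_2$ with $u\in K\cup M$ and $r\in M$. If $|C_1\cap M|=a$, there are at most $(k+a)(f-a)\le k^2$ of these, so we may take $W=k^2$.

The probability that $u\in C_1$ and $r\in C_2$ is at most $p_{ur}y_r$. For $u\in K$ and $r\in M$, it is at least $1-\frac14\cdot\frac1{24}-\frac34\cdot\frac2{24}>0.9$ times this. Such a pair, if positive, contributes at least
$$0.9(x_r-x_u)y_r\ge0.9x_ry_r-1.5x_u$$
to $E[w_0]$. If it is negative, then since $y_r\le t+x_u$ and $x_r\le3/4$, it contributes at least
$$-x_ry_r\ge0.9x_ry_r-1.5(t+x_u).$$

Next, $\sum_{u,r\in M}d=2E\bigl[|S\cap M|\,|M\setminus S|\bigr]\le f^2/2$. By (6), the pairs inside $M$ therefore contribute at least
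$$-\frac14\sum_{u,r\in M}d(1+\tau)\ge-\frac{f^2}8-\frac f2\sum_{u\in M}(\theta_u)_+\bar d(u).$$
Let $N(S)$ count the $-$ edges between $S\cap K$ and $S\cap M$. Add the contributions, use $x_ry_r=\frac14-\theta_r^2$ and $f<k$, and multiply by $5/k$:
$$\frac f2\le\frac5kE[w_0]+7.5e'+\frac{7.5}kE[N(S)]+\sum_{u\in M}\bigl(2.5(\theta_u)_+\bar d(u)+4.5\theta_u^2\bigr). \tag{8}$$
Since $N(S)\le k^2$, (4) bounds the third term by $22.5\nu+1.08e''$.

It remains to count the pairs in $w_1$. In expectation:

- those with $u$ far number at most $e''E|S_2|\le e''(1.75k+e)$;
- those with $u$ not far and $r$ far number at most $1.75ke''$;
- those with $u$ not far and $r$ close number at most $2ke'$, because $p_{ur}\le x_r$.

By (5), the first term of (8) is thus at most $5\gamma/k+1.43e''+17.62e''+10e'$. The total coefficients of $e'$ and $e''$ are $17.5$ and $20.13$, and the lemma follows. □

Define $\Phi(\theta)=\min\bigl(5\alpha(\theta)^2,\,2\alpha(\theta)\bigr)+24\theta^2+0.05$.

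**COROLLARY 5.** *With the sums on the right taken over edges,*
$$2\sum_vB_v\le L\Gamma+\sum_{\rm middle}\Phi(\theta_{uv})+42\sum_{\rm not\ middle}\min(x_{uv},y_{uv})+35.2\sum_-y_{uv}.$$

**Proof:** Let $\varphi$ be the fraction of $M_v$ lying in a random set $S$ at $v$. Then $\bar d_v(u)$ is the mean of a variable that equals $1-\varphi$ if $u\in S$ and $\varphi$ otherwise. By Jensen's inequality,
$$\sum_{u\in M_v}\bar d_v(u)^2\le|M_v|\,E[\varphi(1-\varphi)]\le|M_v|/4.$$
Also $\alpha\bar d\le\bar d^{\,2}/10+\min(2.5\alpha^2,\alpha)$. Now sum Lemma 4 over $v$, using Lemma 3 and $\sum_v\nu_v=\sum_-y_{uv}$. □

### 4.3. Choosing sides

In our second algorithm, each vertex divides its sets into two sides by means of a reference edge. Edges with very small $x$ cost almost nothing in the cover and may be numerous, so their ends must nearly always choose alike. To arrange this, we let vertices copy references from each other by min-wise sampling (Broder, 1997).

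Call a pair *tight* if $x_{uv}\le1/12$. Let $H_v$ be the set of vertices tight with $v$, including $v$, and let $N_v=H_v\cup M_v$.

**Algorithm *Sides*:**

1. Independently choose a random order of $V$, a standard Gaussian vector $\mathbf g$, and a uniform vertex $r(p)\in M_p$ for each $p$ with $M_p\ne\emptyset$.
2. For each vertex $v$, let $p$ be the first vertex of $N_v$.
   - a) If $p\in M_v$, the *reference* of $v$ is $(v,p)$.
   - b) If $p\in H_v$, the reference of $v$ is $(p,r(p))$, unless $M_p=\emptyset$, in which case $v$ has no reference.
3. A vertex $v$ with reference $(q,r)$ *accepts* the sets $S\ni v$ that contain $r$ if $\langle\mathbf g,\mathbf s_{qr}\rangle>0$. Otherwise it accepts the sets $S\ni v$ that omit $r$. A vertex with no reference accepts all $S\ni v$.
4. Give each set $S$ an independent exponential time of rate $z_S$. Each vertex picks the earliest set it accepts. Vertices that pick the same set form a cluster.

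Step 4 is the correlated sampling of Kleinberg and Tardos (2002). If $u$ and $v$ accept the families $\mathcal A_u$ and $\mathcal A_v$, it puts them together with probability
$$z(\mathcal A_u\cap\mathcal A_v)\,/\,z(\mathcal A_u\cup\mathcal A_v). \tag{9}$$

A reference $(q,r)$ of $v$ has $x_{vq}\le1/12$, so $x_{vr}\in[1/6,5/6]$. Thus every accepted family has weight at least $1/6$. Each side is accepted with probability $1/2$, so $v$ picks $S$ with probability at most $3z_S$. In particular,
$$\text{a $-$ edge $uv$ is a mistake with probability at most }3y_{uv}. \tag{10}$$

Call a pair *borderline* if $x_{uv}\in(\frac1{12},\frac13)\cup(\frac23,\frac56]$, and let $b_v$ count the borderline pairs at $v$. If $u\in H_v$, then distances from $u$ and from $v$ differ by at most $1/12$. Hence
$$|M_u\triangle M_v|\le b_v,\qquad|N_u\setminus N_v|\le b_v,\qquad H_u\cap M_v=\emptyset. \tag{11}$$
Let $m_{\rm mid}$ and $m_{\rm bor}$ be the numbers of middle and borderline pairs.

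**LEMMA 6.** *The expected number of tight pairs cut by* Sides *is at most*
$$2m_{\rm bor}+0.01\,m_{\rm mid}+37\sum_{\rm tight}x_{uv}+25\eta\, m_{\rm OPT}.$$

**Proof:** Let $uv$ be tight. By (11), the first vertices of $N_u$ and $N_v$ differ with probability at most $b_u/|N_u|+b_v/|N_v|$. These probabilities sum to at most $\sum_vb_v=2m_{\rm bor}$.

Suppose both first vertices equal $p$. By (11), either $p\in H_u\cap H_v$ or $p\in M_u\cap M_v$. In the first case, $u$ and $v$ apply the same test in Step 3. The second case has probability at most $\frac12(|M_u|/|N_u|+|M_v|/|N_v|)$, and these bounds sum over tight pairs to at most $m_{\rm mid}$. In that case the tests differ only if the hyperplane separates $\mathbf s_{up}$ from $\mathbf s_{vp}$. By (1) and property 3, this has probability at most $0.01+25(x_{uv}+\eta_{uv})$.

When the tests agree, the accepted families differ in weight at most $2x_{uv}$. By (9), the pair is then cut with probability at most $12x_{uv}$. □

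**LEMMA 7.** *The expected number of middle $+$ edges cut by* Sides *is at most*
$$\sum_{{\rm middle},\,+}\bigl(0.526+(\theta_{uv})_-\bigr)+2\sum_vB_v+m_{\rm bor}+2\sum_{\rm tight}x_{uv}+3\eta\, m_{\rm OPT}.$$

**Proof:** Fix the references, and let $u\in M_v$. If $v$ has a reference $(q,r)$ with $r\in M_v$, put $d=d_v(u,r)$ and
$$\ell_v(u)=\min\bigl(\tfrac12,\ 2d(1-d)+{\rm err}_v(u,r)\bigr)+x_{vq}+\eta_{vq},$$
where $\eta_{vv}=0$. Otherwise put $\ell_v(u)=\frac12$. We claim that
$$\Pr[uv\text{ is cut}]\le0.526+(\theta_{uv})_-+\ell_v(u)+\ell_u(v). \tag{12}$$

We may assume that $\ell_v(u)+\ell_u(v)<1/2$. Let $D_v=\min(d,1-d)$ and $\xi_v={\rm err}_v(u,r)+x_{vq}+\eta_{vq}$, so that $\ell_v(u)=2D_v(1-D_v)+\xi_v$. Let $\mathbf a_v=\mathbf s_{qr}$ if $d\le1/2$, and $\mathbf a_v=-\mathbf s_{qr}$ otherwise. Define $D_u,\xi_u,\mathbf a_u$ in the same way. Put $D=D_u+D_v$ and $\xi=\xi_u+\xi_v$. Since $D_v\le \ell_v(u)$ and $D_u\le\ell_u(v)$, we have $D\le1/2$.

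Properties 2 and 3 give $\rho(\mathbf a_v,\mathbf s_{uv})\le D_v+\xi_v$, and likewise for $u$. So $\rho(\mathbf a_u,\mathbf a_v)\le D+\xi$. By Fact 1 and (1), both vectors have positive inner product with $\mathbf g$ with probability at most $1/2$, and at least
$$\tfrac12(1-2D)-0.026-\xi.$$

On this event, the families accepted by $u$ and $v$ differ from $\{S:u,v\in S\}$ in weight $D_u$ and $D_v$ respectively. So (9) is at least
$$(1-D/y_{uv})_+\ge1-2D-2(\theta_{uv})_-.$$
The edge is therefore kept with probability at least $\frac12(1-2D)^2-0.026-\xi-(\theta_{uv})_-$. Now $\frac12(1-2D)^2=\frac12-2D(1-D)$ and $D(1-D)\le D_u(1-D_u)+D_v(1-D_v)$. This proves (12).

We next average over the first vertex $p$ of $N_v$. Given that $p\in M_v$, we have $q=v$, and $r$ is uniform on $M_v$. Each $p\in H_v$ is first with probability $1/|N_v|\le1/|M_v|$, and then $r$ is uniform on $M_p$. By (11), this law is within total variation distance $b_v/|M_v|$ of the uniform law on $M_v$. (If $M_p=\emptyset$, that bound is at least $1$.) Hence
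$$E\sum_{u\in M_v}\ell_v(u)\le2B_v+\frac1{|M_v|}\sum_{u,r\in M_v}{\rm err}_v(u,r)+\frac{b_v}2+\sum_{p\in H_v}(x_{vp}+\eta_{vp}).$$
Summing over $v$ and applying Theorem 1 gives the lemma. □

**LEMMA 8.** $E[m_{Sides}]\le1.18\,{\rm cost}(z)+L(\sigma+\Gamma)+28\eta\, m_{\rm OPT}$.

**Proof:** Add (10) and Lemmas 6 and 7, count every other $+$ edge as a mistake, and apply Corollary 5. Apart from $L\Gamma+28\eta\, m_{\rm OPT}$, the result is a sum of the following charges to edges.

| Kind of edge | Charge |
|---|---|
| middle | $\Phi(\theta)+0.01$ |
| not middle | $42\min(x,y)$ |
| tight | $39x$ |
| borderline | $3$ |
| negative | $38.2y$ |
| positive and middle | $0.526+\theta_-$ |
| positive, neither tight nor middle | $1$ |

We use Lemma 2 to check that each edge is charged at most $1.18$ times its cost plus $L\sigma_{uv}$. Note that a borderline middle edge has $|\theta|>1/6$, so $3\le108\theta^2$.

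1. A tight $+$ edge is charged $81x\le96x$.
2. A $+$ edge with $1/12<x<1/4$ is charged $4+42x\le90x\le96x$.
3. A middle $+$ edge with $\theta\le0$ is charged at most $0.586+|\theta|+(925+24+108)\theta^2$. Since $1.18x=0.59+1.18|\theta|$, this is at most $1.18x+1200\theta^2$.
4. A middle $+$ edge with $\theta>0$ is charged at most $0.586+(80+24+108)\theta^2$. This is at most $1.18x+375\theta^2$, because $163\theta^2-1.18\theta+0.004$ has no real root.
5. A far $+$ edge is charged at most $14.5$, while $1200\theta^2\ge75$.
6. A $-$ edge that is not middle is charged at most $(38.2+42+18)y\le105y$. Here $18y$ covers the borderline charge (for which $y\ge1/6$) or the tight charge, and these never occur together.
7. A middle $-$ edge has $\Phi\le6.8+1.5+0.05$ and $y\ge1/4$. It is charged at most $38.2y+11.36\le105y$. □

Our final algorithm $A$ computes the solution of Theorem 1, runs both *Merge* and *Sides*, and returns the clustering with fewer mistakes.

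**THEOREM 9.** *Algorithm $A$ runs in expected polynomial time, and*
$$E[m_A]\le\Bigl(\frac43-10^{-6}\Bigr)m_{\rm OPT}.$$

**Proof:** The running time follows from Theorem 1 and Fact 3. Average (3) and Lemma 8 with weights $L$ and $1$. The terms $\sigma+\Gamma$ cancel, leaving
$$E[m_A]\le\Bigl(\frac43-\frac{4/3-1.18}{L+1}\Bigr){\rm cost}(z)+\frac{28\eta}{L+1}\,m_{\rm OPT}.$$
The subtracted fraction exceeds $1.02\cdot10^{-6}$. Since ${\rm cost}(z)\le(1+\eta)m_{\rm OPT}$ and $\eta=10^{-8}$, the theorem follows. □

## 5. Conclusions

We have shown that disagreements on complete graphs can be minimized to within a factor of $4/3-10^{-6}$. On the solutions where the $4/3$ rounding has no slack and merging gains nothing, *Sides* achieves a factor of about $1.18$.

The final margin is much smaller than this because $L$ must be large, which reflects how little slack Fact 3 leaves: for some edges it is under $10^{-3}$ of their cost. A natural next step is to find a $4/3$ rounding with substantially more slack away from $x=1/2$. The constraints on triples in Section 3, which are not part of the cluster LP, may help there. It remains open whether a factor such as $1.3$ can be achieved.
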